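# Throughput-Optimal Coded Scheduling of Short-Lived Flows with Outdated Channel Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Opportunistic schedulers for networks with flow-level dynamics rely on the current channel states. We show that short-lived flows can be served at full throughput without them. Our algorithm, *coded scheduling with learning*, uses channel reports with an arbitrary fixed delay and knows no statistics. It stabilizes the interior of the throughput region of a base station that knows all channel states in advance. We assume bounded arrivals and file sizes, free control signalling, and channels that are independent across flows, with conditional reception probabilities bounded below. At load $1-\epsilon$, the mean number of flows is $\exp(O(1/\epsilon))$. We also prove lower bounds for i.i.d. multi-rate channels when a class with the highest peak rate fades. Over a fixed finite field, one slot of feedback delay forces $\exp(\Omega(1/\epsilon))$ flows under every systematic linear code, and $\exp(\Omega(1/\sqrt\epsilon))$ flows under every linear code. With current states and known peak rates, $O(1/\epsilon)$ flows suffice.

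## I. Introduction

A base station gains throughput by transmitting to users whose channels are good. For a fixed set of users, the MaxWeight algorithm of Tassiulas and Ephremides [1] realizes this gain. Van de Ven, Borst and Shneer [2] showed that MaxWeight can fail under flow-level dynamics, where users arrive with finite files and leave once served. Liu, Ying and Srikant [3] gave a throughput-optimal algorithm that needs no statistics: it learns the best rate of each short-lived flow and serves the flow when that rate recurs. Related schedulers are analyzed in [4]–[6].

All of these algorithms need the *current* channel states, whereas channel reports take time to arrive. For a fixed set of users, delayed reports generally shrink the region that scheduling can support [7]. The loss is most severe when channels are independent across slots, as in [3], because a report that is one slot old then says nothing about the present. For the "R-link" simulated in [3], it reduces the throughput of scheduling alone from 100 to 10.

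Coding across users recovers part of the loss. Packets overheard by other users make retransmissions cheaper [8], [9], and a similar idea applies to multiple antennas [10]. For $L$ persistent users with independent channels that are ON with probability $p$, the sum capacity with feedback is
$$L\Big/\sum_{j=1}^L\frac1{1-(1-p)^j}$$
[11], [12]. This is the closest precursor of our result. It tends to one as $L$ grows, but for each $L\ge2$ it is below the throughput $1-(1-p)^L$ available with current states. It is also attained in the limit of long messages, while a short-lived flow may consist of a single packet.

We ask what outdated feedback costs when flows are short and their channel statistics are unknown. Our results are as follows.

- **It costs no throughput.** We give a coded algorithm that stabilizes every load below the capacity of a base station with noncausal channel knowledge (Theorems 1 and 2). The model assumes bounded traffic, free control signalling, independence across flows, and a lower bound on conditional reception probabilities. It covers unequal peak rates, multiple subchannels and multiuser beamforming from a finite codebook.

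- **For systematic linear codes, it makes delay exponential.** Consider the i.i.d. channels of [3], and suppose that a class with the highest peak rate fades. At load $1-\epsilon$ and any fixed feedback delay, the least mean number of flows is $\exp(\Theta(1/\epsilon))$ (Theorems 2 and 4). With current states and known peak rates it is $O(1/\epsilon)$.

- **No linear code restores polynomial delay.** In the same setting, every linear code over a fixed finite field needs $\exp(\Omega(1/\sqrt\epsilon))$ flows, however it mixes the files and adapts to feedback (Theorem 4).

The algorithm combines the learning idea of [3] with coded retransmissions [8], [9], clique-cover index coding [13] and greedy coloring of random graphs [14]. The lower bounds build on the idea of Golovnev, Regev and Weinstein [15] of describing a low-rank matrix by sparse bases. Their theorem concerns a single broadcast to receivers with uncoded random side information. Shanmugam et al. [16] prove an exponential file-size bound for clique-cover delivery in coded caching. In our problem the code creates its own side information, which may be coded and may depend on all earlier feedback. Handling this adaptivity is the main technical step.

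The results concern short-lived flows only. A persistent user with i.i.d. rates $R(t)$ gets $\mathbf E[R(t)]$ with current states and only $\max_r r\Pr(R(t)\ge r)$ with outdated ones. Short-lived flows differ because a growing backlog also supplies a growing population of independent listeners.

## II. Basic Model

**Network Model:** Time is slotted, and a single base station starts empty. A packet is a vector of fixed length over a finite field $\mathbb F$ with $q$ elements. There is a finite set $\mathcal J$ of *positions*, partitioned into *modes*, and $a(j)$ denotes the mode of position $j$. In each slot the base station either idles or selects a mode and sends one packet in each of its positions. A position may represent a subchannel, a coding layer or a beam.

**Traffic Model:** There are $K$ classes of flows. The numbers of arrivals are i.i.d. across slots. For class $k$, the number per slot has mean $\lambda_k$ and is at most $\lambda^{\max}$. File sizes are independent of each other and of the arrivals, are identically distributed within a class, and lie between $1$ and $F^{\max}$ packets. Let $b_k$ be the mean number of class-$k$ packets arriving per slot. A flow can be served from the slot after its arrival.

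**Channel Model:** The state of flow $i$ is a set $H_i(t)\subseteq\mathcal J$. The flow receives a packet sent in position $j$ in slot $t$ exactly when $j\in H_i(t)$, whoever the packet is meant for. Given the classes, the channel processes are independent across flows and independent of the traffic. Each class has a nonempty set $J_k$ such that its flows satisfy $H_i(t)\subseteq J_k$ and
$$\Pr\big(j\in H_i(t)\mid H_i(s),\,s<t\big)\ge p>0\qquad\text{for all }j\in J_k. \tag{1}$$
This includes all i.i.d. channels and all Markov channels with positive transition probabilities.

**Rate Model:** The channels of [3] form a special case. Mode $r\in\{1,\dots,R\}$ has $r$ positions. Flow $i$ receives all of them if $R_i(t)\ge r$, and none otherwise. For a class-$k$ flow, the integers $R_i(t)$ are i.i.d. copies of $\hat R_k$, whose largest possible value $\hat R_k^{\max}\ge1$ is the *peak rate*. We take $R=\max_k\hat R_k^{\max}$.

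**Feedback and Policies:** At the start of slot $t$, the base station knows the past arrivals, their sizes, and the channel states up to slot $t-\Delta$, where $\Delta\ge1$.

We call the arrivals, classes, sizes, channel states and the policy's random seed the *environment*. A policy selects modes, encoding functions and departure times from the part of the environment it knows. The encoding functions are applied to the files that have arrived. A flow may depart only when its file is determined, for every possible content of the files, by the packets it has received and the environment. Thus control information that does not depend on file contents is free.

A policy is *linear* if every transmitted packet is an $\mathbb F$-linear combination of data packets. A linear policy is *systematic* if every transmitted packet is a combination of one flow's data packets plus a combination of packets transmitted in earlier slots. XOR retransmission schemes and the packet evolution scheme of [11] are systematic.

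**Stability:** Let $I(t)$ be the number of flows at the end of slot $t$, and let
$$\bar I=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbf E[I(t)].$$
The network is *stable* if $\bar I<\infty$. In view of Little's law, we also use $\bar I$ as the measure of delay.

## III. Coded Scheduling with Learning

**Coded Scheduling with Learning (CSL):** Time is divided into frames of variable length. Each frame serves the $n$ flows that arrived during the preceding frame, with $n=0$ in the first frame.

1. *Learning.* Stay idle for $\lceil\sqrt n\rceil+\Delta$ slots, and longer if necessary, until each of the $n$ flows has reported a nonempty state. Let $\tilde J_i$ be the union of the states reported by flow $i$.

2. *Blind transmission.* Find a shortest schedule that sends every data packet once, uncoded, with the packets of flow $i$ in positions from $\tilde J_i$. Run it, and wait for the reports on these slots.

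3. *Grouping.* For each position $j$ and index $h$, let $\mathcal P_{j,h}$ consist of the packets that are the $h$-th of their file and were sent in position $j$. Two of them are *compatible* if the owner of each received the other. Scan $\mathcal P_{j,h}$ in order of transmission. Put each packet in the first group whose members are all compatible with it, or open a new group if there is none.

4. *Repair.* Treat each nonempty $\mathcal P_{j,h}$ in turn, and let $z_1,\dots,z_g$ be the sums of its groups. Send uniformly random linear combinations of these sums in position $j$, one per slot. Stop when the reports show that every owner has received $g$ independent combinations.

Unused positions carry zero. Each owner recovers the sum of its group and subtracts the other members, which it received in Step 2. All $n$ flows depart at the end of the frame. $\square$

*Remark 1:* CSL is linear and systematic. It does not know the classes, the arrival rates, the channel distributions or $p$.

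*Remark 2:* Announcing the slot, position and group of each packet takes $O(\log n)$ control bits per packet. The repair coefficients come from the shared random seed.

*Remark 3:* Packets that reached their owners in Step 2 could be left out of Step 3. We keep them to simplify the analysis.

## IV. Necessary Conditions for Stability

For a nonnegative vector $B=(B_k)$, let $\Phi(B)$ be the minimum of $\sum_a\tau_a$ over nonnegative $(\tau_a)$ satisfying
$$\sum_{k\in\mathcal K'}B_k\le\sum_{j\in\bigcup_{k\in\mathcal K'}J_k}\tau_{a(j)}\qquad\text{for every set }\mathcal K'\text{ of classes}. \tag{2}$$
The *load* is $\rho=\Phi(b)$.

**Theorem 1.** *If some policy stabilizes the network, then $\rho\le1$. This holds even for nonlinear policies that know the whole environment in advance.*

*Proof.* Fix the environment, a horizon $T$ and a set $\mathcal K'$. The files of the departed flows from these classes are determined by the packets sent in positions from $\bigcup_{k\in\mathcal K'}J_k$. So at least as many packets were sent in those positions as the files contain.

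Let $T\tau_a$ be the expected number of slots in mode $a$. Then $\sum_a\tau_a\le1$, and (2) holds for $B=b$ up to an error of $F^{\max}\mathbf E[I(T)]/T$. Stability makes this error vanish along a subsequence. A limit point of $(\tau_a)$ gives $\rho\le1$. $\square$

To compute $\rho$ in the rate model, set $\omega_s=1/s-1/(s+1)$ for $s<R$ and $\omega_R=1/R$. These weights sum to one, are at least $R^{-2}$, and satisfy
$$\sum_{s=1}^R\omega_s\sum_{r\le s}y_r=\sum_{r=1}^R\frac{y_r}r. \tag{3}$$
Applying them to (2) for the sets $\{k:\hat R_k^{\max}\le s\}$ gives
$$\rho=\sum_k\frac{b_k}{\hat R_k^{\max}},$$
where the minimum is attained by serving each class at its peak rate. This is the condition of [3] for short-lived flows without its rounding, since a slot here may carry packets of several flows.

Without coding across flows, outdated feedback would replace $\hat R_k^{\max}$ by $\max_r r\Pr(\hat R_k\ge r)$. This is the reduction from 100 to 10 mentioned in the introduction.

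## V. Throughput Optimality of CSL

The blind transmission takes about as long as a scheduler with perfect channel knowledge would need, although many packets may miss their owners. Among $n$ flows, the compatible groups have size of order $\log n$. The repair therefore takes only $O(n/\log n)$ slots, a vanishing fraction of a long frame.

**Theorem 2.** *In the model of Section II, suppose that $\rho=1-\epsilon<1$. For every feedback delay $\Delta\ge1$, CSL stabilizes the network and*
$$\bar I\le\Delta\,e^{C/\epsilon},$$
*where $C$ depends only on $p$, $|\mathcal J|$, $K$, $\lambda^{\max}$ and $F^{\max}$.*

*Proof.* We show that the frame lengths $T_\nu$ satisfy
$$\mathbf E\big[T_{\nu+1}^2\mid T_\nu=T\big]^{1/2}\le\rho T+\frac{CT}{\log(T+2)}+C\Delta. \tag{4}$$
Frames therefore tend to shrink once $T$ exceeds both $e^{O(1/\epsilon)}$ and $O(\Delta/\epsilon)$. Appendix A gives the details. $\square$

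Theorems 1 and 2 show that the throughput region, up to its boundary, is the same for noncausal, current and outdated channel information.

## VI. The Delay Cost of Outdated Feedback

This section concerns the rate model. For comparison, we first record what a workload argument like that of [3] gives with current states.

**Proposition 3.** *In the rate model with $\rho=1-\epsilon<1$, a base station that knows the current rates and each flow's peak rate can achieve $\bar I\le C/\epsilon$ without coding, with $C$ independent of $\epsilon$.*

*Proof.* Let $W(t)$ be the sum over flows of residual size divided by peak rate. Whenever $r$ flows of peak rate $r$ are at their peak, for some $r$, send one packet to each of them in mode $r$. This reduces $W$ by one. Otherwise idle.

Some peak rate is shared by at least $W/(RF^{\max})$ flows, so the probability of idling is at most $Ce^{-cW}$. Since arrivals are bounded, the drift of $W^2$ is at most $C'-2\epsilon W$. Sum over time and use $I(t)\le RW(t)$. $\square$

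**Theorem 4.** *In the rate model, suppose that class 1 has peak rate $R$, that $\theta=\Pr(\hat R_1=R)<1$, and that $\lambda_1\ge\lambda_0>0$. There are $c,\epsilon_0>0$, depending only on $\theta,\lambda_0,q,K,R,\lambda^{\max}$ and $F^{\max}$, such that the following hold whenever $\rho=1-\epsilon$, $0<\epsilon\le\epsilon_0$ and $\Delta\ge1$:*

*(a) every linear policy has $\bar I\ge e^{c/\sqrt\epsilon}$;*

*(b) every systematic linear policy has $\bar I\ge e^{c/\epsilon}$.*

*The policy may know all statistics and the class of every flow.*

The proof rests on a statement about subspaces. For $S\subseteq[n]=\{1,\dots,n\}$, let $\mathbb F^S$ be the *coordinate subspace* of vectors supported in $S$.

**Proposition 5.** *Fix $\theta,\alpha\in(0,1)$, $q$ and $R$. There is $c>0$ such that the following holds for all large $T$ and all $n$ with $\alpha T\le n\le T/\alpha$.*

*Let $S_1,\dots,S_T\subseteq[n]$ be adapted to a filtration $(\mathcal G_t)$. Given $\mathcal G_{t-1}$, let each element belong to $S_t$ independently with probability $\theta$. Let $\mathbb F^n=U_0\supseteq U_1\supseteq\dots\supseteq U_T$ be subspaces such that $U_t$ is $\mathcal G_{t-1}$-measurable and $\dim U_{t-1}-\dim U_t\le R$.*

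*With probability at least $1/2$, every subspace $L$ satisfying*
$$U_T\subseteq L,\qquad U_{t-1}\subseteq U_t+\mathbb F^{S_t}+L\quad(1\le t\le T) \tag{5}$$
*has $\dim L\ge cT/\log^2T$. If the $U_t$ are always coordinate subspaces, the bound improves to $cT/\log T$.*

Proposition 5 is proved in Appendix C. The subspace $L$ may be chosen after all the sets $S_t$ are known.

*Proof of Theorem 4.* Consider a window of $T$ slots and one packet from each class-1 flow arriving in it. Let $U_t$ be the uncertainty about these packets that remains for an observer who hears the first $t$ slots and knows all older or lower-rate files. Let $S_t$ be the set of these flows that can receive at rate $R$ in slot $t$.

Near capacity, almost every transmitted packet must be linearly independent of the earlier ones. We show that decodability then gives (5) with $\dim L=O(\epsilon T+\sqrt T+\bar I)$. Proposition 5 and a suitable choice of $T$ yield both bounds. Appendix B gives the details. $\square$

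## VII. Conclusions and Discussions

For short-lived flows in our model, current channel information does not enlarge the throughput region. In the setting of Theorem 4, however, a single slot of feedback delay rules out polynomial delay for every linear code. We close with three limitations.

### A. The exponent for general codes

The order of $\log\bar I$ is determined for systematic linear codes. For all linear codes we only place it between $\epsilon^{-1/2}$ and $\epsilon^{-1}$.

Codes that split packets into a fixed number of pieces are covered by rescaling rates and sizes, with constants that depend on that number. We prove no delay bound for nonlinear codes. Short nonlinear index codes for random graphs, whose length was asked about in [17], could replace the group sums in CSL.

### B. Signalling

We do not charge for channel reports or scheduling announcements. Frames of $e^{O(1/\epsilon)}$ flows need $O(1/\epsilon)$ announcement bits per packet, which is negligible only for long packets.

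### C. Dependence across flows

The grouping step uses independence across flows. Theorem 2 makes no claim about an unpredictable fade that affects all flows together.

## Appendix A: Proof of Theorem 2

We may assume $p\le1/2$. Write $\|\cdot\|$ for the $L^2$ norm. Constants $C$ may change from line to line.

We use the following fact twice. Suppose each of $n$ counters needs $g\ge1$ increments, and in every slot each unfinished counter is incremented with conditional probability at least $p/2$. Then
$$\|\text{time until all counters finish}\|\le C\big(g+\log(n+2)\big). \tag{6}$$
Indeed, each finishing time $Y$ is dominated by a sum of $g$ independent geometric variables. So $\mathbf Ee^{cY}\le2^g$ for some $c=c(p)>0$, and a union bound gives (6).

Condition on the history at the start of a frame, including the classes of its $n$ flows. Let $B_k$ be their number of class-$k$ packets.

**Learning.** By (6) with $g=1$, the duration has norm at most $C(\sqrt n+\Delta)$.

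**Blind transmission.** Call a class-$k$ flow *mislearned* if $\tilde J_i\ne J_k$. By (1), this has probability at most $|\mathcal J|(1-p)^{\sqrt n}$. Hence the number of mislearned flows has norm at most $C$.

Take $(\tau_a)$ attaining $\Phi(B)$ and reserve $\lceil\tau_a\rceil$ slots in mode $a$. By (2) and Hall's theorem, the packets of the correctly learned flows fit into these slots. Give every other packet a slot of its own. The duration of Step 2 therefore has norm at most $\Phi(B)+C\Delta$.

**Grouping.** Condition also on the history up to the start of Step 2. The packets of $\mathcal P_{j,h}$ have distinct owners and distinct slots. Number them $1,\dots,m$ in order of transmission, and let $\xi_{uv}$ indicate that the owner of packet $u$ receives packet $v$.

The rows of $\xi$ are independent. Since $j\in\tilde J_i\subseteq J_k$ for every owner, each entry equals one with probability at least $p$ given the earlier entries of its row.

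The groups formed before packet $v$ is scanned depend only on $(\xi_{uu'})_{u,u'<v}$. Given these entries, reveal
$$\xi_{v1},\dots,\xi_{v,v-1},\ \xi_{1v},\dots,\xi_{v-1,v}$$
in this order. Each equals one with conditional probability at least $p$, so together they dominate independent Bernoulli($p$) variables.

For $m\ge2$, call a group *small* if its size is at most $\kappa=\log m/(8\log(1/p))$. If there are at least $\sqrt m$ small groups, packet $v$ opens a new group with probability at most
$$(1-p^{2\kappa})^{\sqrt m}\le e^{-m^{1/4}}.$$
So, except with probability $me^{-m^{1/4}}$, the final number $g$ of groups is at most $m/\kappa+\sqrt m+1$. Since always $g\le m\le n$, we obtain $\|g\|\le Cn/\log(n+2)$.

**Repair.** A random combination lies outside a given proper subspace with probability at least $1/2$. Thus (6) applies to the ranks collected by the owners. Each of the at most $|\mathcal J|F^{\max}$ sets needs at most $\Delta$ further slots for the reports.

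**The frame lengths.** Adding these estimates, the conditional norm of the frame length is at most
$$\Phi(B)+\frac{Cn}{\log(n+2)}+C\Delta. \tag{7}$$

The length of a frame is determined by earlier arrivals, their channels and the seed. Given $T_\nu=T$, the batch for the next frame is therefore the traffic of $T$ i.i.d. slots, and $n\le K\lambda^{\max}T$. Extra class-$k$ demand can be met by adding the same amount of time to a mode with a position in $J_k$, so
$$\Phi(B)\le\rho T+\sum_k|B_k-Tb_k|.$$
The last sum has norm at most $C\sqrt T$. With (7), this proves (4).

The middle term of (4) is at most $\epsilon T/2$ unless $T\le e^{2C/\epsilon}$. Hence
$$\|T_{\nu+1}\|\le(1-\epsilon/2)\|T_\nu\|+C\Delta e^{2C/\epsilon}.$$
Since $T_1=\Delta$, it follows that $\sup_\nu\|T_\nu\|\le M:=\Delta e^{C'/\epsilon}$.

During frame $\nu$ we have $I(t)\le K\lambda^{\max}(T_{\nu-1}+T_\nu)$, where $T_0=0$. Every frame lasts at least $\Delta$ slots, so
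$$\sum_{t=1}^T\mathbf E[I(t)]\le\lceil T/\Delta\rceil\cdot2K\lambda^{\max}M^2.$$
Dividing by $T$ proves the theorem. $\square$

## Appendix B: Proof of Theorem 4

Assume $\bar I<\infty$ and fix a large $T$. There is a window of $T$ slots at whose end $\mathbf E[I]\le\bar I+1$. Relabel its slots $1,\dots,T$, and call the flows arriving in it *new*.

Set the data of all older flows to zero. A linear policy treats all symbols of a packet alike, so we regard each transmitted packet as a linear form in the new data. If a flow has departed, each of its data coordinates lies in the span of the forms it received.

Define $R_i(t)$ throughout the window for every new flow, using independent extra variables where needed. Let $\mathcal G_0$ contain the whole environment except the channel states from slot 1 onward, and let $\mathcal G_t$ add the states of slots $1,\dots,t$. Since $\Delta\ge1$, the mode and the forms of slot $t$ are $\mathcal G_{t-1}$-measurable.

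**Step 1: Few transmissions are spare.** Let $m_r$ be the number of packets of new flows with peak rate $r$, and let $x_r$ be the number of packets sent in mode $r$. Let $u$ be the total file size of the new flows remaining after slot $T$. For $0\le s\le R$, put
$$\sigma_s=u+\sum_{r\le s}(x_r-m_r).$$
Flows with peak rate at most $s$ hear only modes up to $s$, so $\sigma_s\ge0$.

Let $n$ be the number of new class-1 flows. By Chebyshev's inequality, the $\mathcal G_0$-measurable event
$$\sum_r m_r/r\ge\rho T-C\sqrt T,\qquad n\ge\lambda_0T/2 \tag{8}$$
has probability at least $0.9$ for suitable $C$ and large $T$. Since $\sum_rx_r/r\le T$, identity (3) shows that on this event
$$\sigma_s\le\eta:=R^2\big(\epsilon T+C\sqrt T+u\big)\qquad(0\le s\le R). \tag{9}$$

**Step 2: Restriction to the highest peak rate.** Call a form *low* if it is sent in a mode below $R$. The span of the low forms contains at least $\sum_{r<R}m_r-u$ data coordinates of flows with peak rate below $R$. Now set the data of all such flows to zero, and let $\mathbb M=\mathbb F^{m_R}$ be the remaining data space. On $\mathbb M$, the low forms have rank at most $\sigma_{R-1}$.

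Keep every form sent in mode $R$. Keep a low form only if it is independent on $\mathbb M$ of the earlier low forms. Let $V_t:\mathbb M\to\mathbb X_t$ list the kept forms of slot $t$, and let $V=(V_1,\dots,V_T)$ map $\mathbb M$ to $\mathbb X=\bigoplus_t\mathbb X_t$. Then
$$\dim\mathbb X\le x_R+\sigma_{R-1}=m_R+\sigma_R,\qquad\operatorname{rank}V\ge m_R-u. \tag{10}$$

Let $\Pi:\mathbb M\to\mathbb F^n$ extract the first packet of each new class-1 flow. Let $S_t$ be the set of these flows with $R_i(t)=R$. Decodability gives
$$\Pi=GV+Z,\qquad G\mathbb X_t\subseteq\mathbb F^{S_t},\qquad\operatorname{rank}Z\le\sigma_{R-1}+u. \tag{11}$$
Here $G$ holds the decoding coefficients of the mode-$R$ forms. The map $Z$ holds the contributions of the low forms and the rows of the flows that have not departed.

**Step 3: The subspaces.** Put
$$\mathbb K_t=\bigcap_{s\le t}\ker V_s,\qquad U_t=\Pi\mathbb K_t,$$
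with $\mathbb K_0=\mathbb M$. These subspaces $U_t$ satisfy the hypotheses of Proposition 5.

Choose a complement $\Omega_t$ of $V_t\mathbb K_{t-1}$ in $\mathbb X_t$, and set
$$\Omega=\bigoplus_t\Omega_t,\qquad L=G\Omega+Z\mathbb M.$$
Since $\dim\Omega=\dim\mathbb X-\operatorname{rank}V$, (9)–(11) give $\dim L\le4\eta$.

Any vector of $\mathbb X$ whose first $t$ components vanish lies in $V\mathbb K_t+\Omega$. To see this, eliminate components $s=t+1,\dots,T$ in turn, using $\mathbb X_s=V_s\mathbb K_{s-1}\oplus\Omega_s$. So for $y\in\mathbb K_{t-1}$ we can write
$$Vy=V_ty+Vy'+w,\qquad y'\in\mathbb K_t,\quad w\in\Omega.$$
Applying $G$ and using (11),
$$\Pi y=\Pi y'+GV_ty+Gw+Z(y-y')\in U_t+\mathbb F^{S_t}+L.$$
Also, $\Pi y=Zy\in L$ for $y\in\mathbb K_T$. Thus (5) holds.

If the policy is systematic, induction on $t$ shows that the span of the forms sent up to slot $t$ is generated by forms that each involve one flow. The kept forms have the same span on $\mathbb M$. Hence $\mathbb K_t$ is a direct sum over flows, and $U_t$ is a coordinate subspace.

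**Step 4: Choice of the window.** Let $\gamma=2$ in case (a) and $\gamma=1$ in case (b). Apply Proposition 5 conditionally on $\mathcal G_0$. Its conclusion and (8) hold together with probability at least $0.45$. By Markov's inequality, $u\le10F^{\max}(\bar I+1)$ with probability at least $0.9$. These events intersect, so
$$\frac{T}{\log^\gamma T}\le C_1\big(\epsilon T+\sqrt T+\bar I\big)$$
for a constant $C_1$.

Take $T=\lfloor\exp((2C_1\epsilon)^{-1/\gamma})\rfloor$. Then $C_1\epsilon T$ is at most half of the left side, and for small $\epsilon$ we obtain $\bar I\ge\sqrt T$. This proves both bounds. $\square$

## Appendix C: Proof of Proposition 5

Consider a finite family of vectors with rank function $r$. A set $A$ of indices is *$k$-redundant* if it can be partitioned into $k$ parts, possibly empty, each spanning the same space as $A$.

For a subspace $Y\subseteq\mathbb F^n$, we apply this notion to the coordinate functionals on $Y$. The rank is then $r_Y(A)=\dim Y|_A$, where $|_A$ denotes restriction to the coordinates in $A$. Redundancy *for $Y$* means that a vector of $Y$ vanishing on any one part vanishes on $A$. It is inherited by subspaces of $Y$. The *weight* of a vector is its number of nonzero entries.

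We use Edmonds' base packing theorem [18]: a set $A$ contains $k$ disjoint bases of its span if and only if $|A\setminus B|\ge k(r(A)-r(B))$ for all $B\subseteq A$. The following consequences are standard, and our use of them is in the spirit of Karger's matroid sampling [19].

**Lemma 6.**

*(a) If $A$ is $k$-redundant and $B$ is $k$-redundant modulo the span of $A$, then any witnessing partition of $A$ extends to one of $A\cup B$. In particular, every set has a largest $k$-redundant subset.*

*(b) If $A$ is $k$-redundant and $B\subseteq A$, then $r(A)-r(A\setminus B)\le|B|/k$.*

*(c) The largest $k$-redundant subset of a set $E$ minimizes $kr(A)-|A|$ over $A\subseteq E$. It is nonempty if $|E|>kr(E)$.*

*(d) If $A$ is $k$-redundant for $Y$, then nonzero vectors of $Y|_A$ have weight at least $k$. Each coset of $Y|_A$ has at most $k(nq)^{\lfloor w/k\rfloor}$ vectors of weight at most $w$.*

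*Proof.* For (a), use the parts $A_i\cup(B_i\setminus A)$. For (b), some part has at most $|B|/k$ elements in $B$.

For (c), any minimizer satisfies Edmonds' condition and is therefore redundant. By (b), the largest redundant subset does at least as well.

For (d), a nonzero vector is nonzero on every part. A vector of weight at most $w$ has at most $\lfloor w/k\rfloor$ nonzero entries on some part, and its restriction to that part determines it within its coset. $\square$

Set
$$\Lambda=\left\lceil\frac{108\log T}{\log(1/\theta)}\right\rceil,\qquad d=\left\lfloor\frac{(1-\theta)m}{32\Lambda}\right\rfloor,$$
where $m=\lfloor n/(4\Lambda R)\rfloor$ in general and $m=\lfloor n/(2R)\rfloor$ in the coordinate case. Take $T$ large enough that $d\ge1$ and that $nq$, $T+2$ and $2\Lambda$ are less than $T^2$.

Call $L$ *admissible* if it satisfies (5) and $\dim L\le d$. It suffices to show that an admissible $L$ exists with probability $o(1)$. All choices below are made by fixed rules.

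**Step 1: Critical times.** Let $A_t$ be the largest $2\Lambda$-redundant set for $U_t$. These sets increase with $t$, and $A_0=\emptyset$. Put
$$P_t=A_t\setminus A_{t-1},\qquad X_t=U_t+\mathbb F^{[n]\setminus A_t}.$$
The spaces $X_t$ decrease. Call $t$ *critical* if $U_{t-1}\not\subseteq X_t$, and in that case choose $\delta_t\in U_{t-1}\setminus X_t$. All these objects are $\mathcal G_{t-1}$-measurable and do not depend on $L$.

We claim that there are at least $m$ critical times if $\dim U_T\le d$. Define
$$\psi_t=\min_A\big(2\Lambda r_{U_t}(A)+n-|A|\big).$$
Then $\psi_0=n$ and $\psi_T\le2\Lambda d\le n/2$. By Lemma 6(c), the minimum is attained at $A_t$, so
$$\psi_{t-1}-\psi_t\le2\Lambda\big(r_{U_{t-1}}(A_t)-r_{U_t}(A_t)\big).$$
The right side is at most $2\Lambda R$, and it is zero unless $t$ is critical. This proves the claim in general.

In the coordinate case $X_t=U_t$. Every decrease of $U_t$ is then critical, which gives at least $(n-d)/R\ge m$ critical times.

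**Step 2: Many critical times are unlucky.** Call a critical time *lucky* if $\delta_t\in X_t+\mathbb F^{S_t}$. Equivalently, the coset $(\delta_t+U_t)|_{A_t}$ contains a vector supported in $S_t$.

This coset does not contain zero. By Lemma 6(d), it has at most one vector of weight below $\Lambda$. For each $w\ge\Lambda$, it has at most $T^{2+w/\Lambda}\le\theta^{-w/2}$ vectors of weight $w$. Hence, at a critical time and for large $T$,
$$\Pr(t\text{ is lucky}\mid\mathcal G_{t-1})\le\theta+\sum_{w\ge\Lambda}\theta^{w/2}\le\frac{1+\theta}2.$$
Apply Azuma's inequality along the first $m$ critical times, with zero increments if they run out. Since $8\Lambda d\le(1-\theta)m/4$, the following holds except with probability $e^{-(1-\theta)^2m/32}$:
$$\text{if an admissible }L\text{ exists, at least }8\Lambda d\text{ critical times are unlucky.} \tag{12}$$

**Step 3: An admissible $L$ affects few coordinates.** Fix an admissible $L$ and put $Y_t=U_t+L$. Let $A_t'$ be the largest subset of $A_t$ that is $\Lambda$-redundant for $Y_t$. These sets also increase. Define
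$$E=\bigcup_t(P_t\setminus A_t'),\qquad N_t=\{y\in Y_t:\ y=0\text{ on }A_t\setminus E\}.$$
Then $A_t\setminus E\subseteq A_t'$, and the spaces $N_t$ decrease. With $N_{T+1}=\{0\}$, set
$$\nu=\sum_{t=1}^T\big(\dim N_t|_{A_t}-\dim N_{t+1}|_{A_t}\big)=\sum_{t=1}^T\big(\dim N_t|_{A_t}-\dim N_t|_{A_{t-1}}\big).$$
We will prove that
$$|E|\le2\Lambda d,\qquad\nu\le2d. \tag{13}$$

The $t$-th term of the second sum equals $r_{Y_t}(A_t)-r_{Y_t}(D)$, where $D=A_t\setminus(P_t\cap E)$ contains $A_{t-1}$. For any set $A$,
$$r_{Y_t}(A)=r_{U_t}(A)+\dim L-\dim\big(L\cap(U_t+\mathbb F^{[n]\setminus A})\big).$$
Since $U_t+\mathbb F^{[n]\setminus D}\subseteq X_{t-1}$, Lemma 6(b) bounds that term by
$$\frac{|P_t\cap E|}{2\Lambda}+\dim(L\cap X_{t-1})-\dim(L\cap X_t).$$
Summing over $t$ gives
$$\nu\le\frac{|E|}{2\Lambda}+d. \tag{14}$$

Next, for each $t$, choose vectors of $N_t$ whose restrictions form a basis of $N_t|_{A_t}$ modulo $N_{t+1}|_{A_t}$. Let $Z$ be the span of all chosen vectors. Then $\dim Z\le\nu$, and backward induction gives $N_t|_{A_t}\subseteq Z|_{A_t}$ for all $t$.

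Suppose $|E|>\Lambda\nu$. By Lemma 6(c), $E$ has a nonempty subset $B$ that is $\Lambda$-redundant for $Z$. Let $t$ be the last time with $B\cap P_t\ne\emptyset$, so that $B\subseteq A_t$. A vector of $Y_t$ that vanishes on $A_t'$ belongs to $N_t$, and so agrees on $B$ with a vector of $Z$. Thus $B$ is $\Lambda$-redundant for $Y_t$ modulo $A_t'$. Lemma 6(a) and maximality give $B\subseteq A_t'$. But the elements of $E\cap P_t$ lie outside $A_t'$, a contradiction.

Hence $|E|\le\Lambda\nu$, which together with (14) proves (13).

**Step 4: Most decoding vectors vanish on $A_{t-1}'$.** For each critical $t$, condition (5) provides vectors $f_t$ and $\ell_t$ with
$$f_t\in\mathbb F^{S_t},\qquad\ell_t\in L,\qquad f_t-\ell_t\in\delta_t+U_t.$$
Let $B_\tau$ be the largest set of critical times after $\tau$ that is $\Lambda$-redundant for the family $(\ell_t)$. These sets decrease with $\tau$.

At most $\Lambda d$ critical times satisfy $t\notin B_{t-1}$. Otherwise, by Lemma 6(c), such times would contain a nonempty $\Lambda$-redundant set, whose earliest element $t$ would belong to $B_{t-1}$.

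For $t\in B_0$, let $\tau_t<t$ be the largest $\tau$ with $t\in B_\tau$. Put $g_t=f_t|_{A'_{\tau_t}}$, let $w_t$ be its weight, and let $W=\sum_tw_t$. We claim that, with probability $1-o(1)$,
$$W<\Lambda^2d\quad\text{for every admissible }L. \tag{15}$$

Apply Lemma 6(a) as $\tau$ decreases. This colors $B_0$ with $\Lambda$ colors so that, for every $\tau$, each color class within $B_\tau$ spans the same space as $B_\tau$. Select a color whose weights $w_s$ sum to at most $W/\Lambda$. Define
$$\mathcal C_\tau=U_\tau|_{A_\tau'}+\operatorname{span}\{g_s|_{A_\tau'}:\ s\text{ has the selected color and }\tau_s\ge\tau\}.$$
This is a subspace of $Y_\tau|_{A_\tau'}$.

For $\tau=\tau_t$, write $\ell_t=\sum_sc_s\ell_s$ over the times of the selected color in $B_\tau$. These times and $t$ all exceed $\tau$, so $f_t-\sum_sc_sf_s\in U_\tau$. Therefore $g_t\in\mathcal C_{\tau_t}$. By Lemma 6(d), each nonzero $g_t$ has $w_t\ge\Lambda$.

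We now describe all the $g_t$ by a string of base-$T^2$ digits and separators, in three parts.

1. List each $u\in E$ with the first $\tau$ such that $u\in A_\tau'$, using $T+1$ if there is none. By (13), this takes at most $4\Lambda d$ symbols.

2. For each nonzero entry of each $g_s$ of the selected color, list $s$, $\tau_s$, the coordinate and the value. This takes at most $4W/\Lambda$ symbols.

3. For each nonzero $g_t$, list $t$, $\tau_t$ and the index of $g_t$ when $\mathcal C_{\tau_t}$ is ordered by weight. By Lemma 6(d), the index has at most $1+w_t/\Lambda$ digits. With a separator, this takes at most $4+w_t/\Lambda\le5w_t/\Lambda$ symbols.

If $W\ge\Lambda^2d$, the whole string has length at most $18W/\Lambda$. For a given $W$, the number of strings of at most this length is at most
$$T^{54W/\Lambda}\le\theta^{-W/2}.$$

The string and $U_0,\dots,U_{t-1}$ determine $g_t$. Part 1 recovers $A'_{\tau_t}$ from $A_{\tau_t}$, part 2 then gives $\mathcal C_{\tau_t}$, and part 3 identifies $g_t$. So any fixed string defines $\mathcal G_{t-1}$-measurable sets $Q_t$, the supports of the decoded vectors. We take $Q_t=\emptyset$ if $t$ is not listed or its decoding fails.

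The product
$$\prod_t\mathbf 1\{Q_t\subseteq S_t\}\,\theta^{-|Q_t|}$$
has mean one. Hence the probability that $Q_t\subseteq S_t$ for all $t$ and $\sum_t|Q_t|=W$ is at most $\theta^W$. The string produced by an admissible $L$ has both properties. A union bound shows that (15) fails with probability at most $\sum_{W\ge\Lambda^2}\theta^{W/2}=o(1)$.

**Step 5: Contradiction.** Suppose that (12) and (15) hold and that an admissible $L$ exists. Discard the critical times of the following kinds.

| Kind of time | Number at most | Reason |
|---|---|---|
| $t\notin B_{t-1}$ | $\Lambda d$ | Step 4 |
| $t\in B_0$ and $g_t\ne0$ | $\Lambda d$ | (15) and $w_t\ge\Lambda$ |
| $P_t\cap E\ne\emptyset$ | $2\Lambda d$ | (13) |
| $N_{t-1}$ and $N_t$ have different restrictions to $A_{t-1}$ | $2d$ | (13) |
| $L\cap X_{t-1}\ne L\cap X_t$ | $d$ | $\dim L\le d$ |

At most $7\Lambda d$ times are discarded. We show that every remaining critical time $t$ is lucky.

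For such a time, $\tau_t=t-1$ and $f_t$ vanishes on $A_{t-1}'$, so $f_t\in N_{t-1}$. Choose $y\in N_t$ that agrees with $f_t$ on $A_{t-1}$. Since $P_t\cap E=\emptyset$, the vector $y$ vanishes on $P_t$. Thus $f'=f_t-y$ vanishes on $A_{t-1}$ and equals $f_t$ on $P_t$. In particular,
$$f'\in X_{t-1},\qquad f'\in\mathbb F^{S_t}+X_t.$$
Write $f'=\delta_t+x+\ell$ with $x\in U_t$ and $\ell\in L$. The first inclusion gives $\ell\in L\cap X_{t-1}=L\cap X_t$. The second then gives $\delta_t\in\mathbb F^{S_t}+X_t$, so $t$ is lucky.

Hence at most $7\Lambda d$ critical times are unlucky, which contradicts (12). With probability $1-o(1)$, every $L$ satisfying (5) therefore has dimension greater than $d$. Finally, $d$ is of order $T/\log^2T$ in general and of order $T/\log T$ in the coordinate case. $\square$

## References

[1] L. Tassiulas and A. Ephremides, "Dynamic server allocation to parallel queues with randomly varying connectivity," *IEEE Trans. Inf. Theory*, 1993.

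[2] P. van de Ven, S. Borst and S. Shneer, "Instability of MaxWeight scheduling algorithms," *Proc. IEEE INFOCOM*, 2009.

[3] S. Liu, L. Ying and R. Srikant, "Throughput-optimal opportunistic scheduling in the presence of flow-level dynamics," arXiv:0907.3977.

[4] B. Sadiq and G. de Veciana, "Throughput optimality of delay-driven MaxWeight scheduler for a wireless system with flow dynamics," *Proc. Allerton Conf.*, 2009.

[5] U. Ayesta, M. Erausquin, M. Jonckheere and I. M. Verloop, "Scheduling in a random environment: stability and asymptotic optimality," arXiv:1101.5794.

[6] B. Li, A. Eryilmaz and R. Srikant, "On the universality of age-based scheduling in wireless networks," *Proc. IEEE INFOCOM*, 2015.

[7] L. Ying and S. Shakkottai, "On throughput optimality with delayed network-state information," *IEEE Trans. Inf. Theory*, 2011.

[8] P. Larsson and N. Johansson, "Multi-user ARQ," *Proc. IEEE VTC-Spring*, 2006.

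[9] E. Rozner, A. P. Iyer, Y. Mehta, L. Qiu and M. Jafry, "ER: Efficient retransmission scheme for wireless LANs," *Proc. ACM CoNEXT*, 2007.

[10] M. A. Maddah-Ali and D. Tse, "Completely stale transmitter channel state information is still very useful," *IEEE Trans. Inf. Theory*, 2012.

[11] C.-C. Wang, "Capacity of 1-to-K broadcast packet erasure channels with channel output feedback," arXiv:1010.2436.

[12] M. Gatzianas, L. Georgiadis and L. Tassiulas, "Multiuser broadcast erasure channel with feedback: capacity and algorithms," *IEEE Trans. Inf. Theory*, 2013.

[13] Y. Birk and T. Kol, "Informed-source coding-on-demand (ISCOD) over broadcast channels," *Proc. IEEE INFOCOM*, 1998.

[14] G. R. Grimmett and C. J. H. McDiarmid, "On colouring random graphs," *Math. Proc. Cambridge Philos. Soc.*, 1975.

[15] A. Golovnev, O. Regev and O. Weinstein, "The minrank of random graphs," arXiv:1607.04842.

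[16] K. Shanmugam, M. Ji, A. M. Tulino, J. Llorca and A. G. Dimakis, "Finite length analysis of caching-aided coded multicasting," arXiv:1508.05175.

[17] E. Lubetzky and U. Stav, "Non-linear index coding outperforming the linear optimum," *Proc. IEEE FOCS*, 2007.

[18] J. Edmonds, "Lehman's switching game and a theorem of Tutte and Nash-Williams," *J. Res. Nat. Bur. Standards*, vol. 69B, 1965.

[19] D. R. Karger, "Random sampling and greedy sparsification for matroid optimization problems," *Math. Programming*, 1998.
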